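# Denumerable state semi-Markov decision processes with unbounded costs and arbitrary chain structure, pathwise average cost criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the semi-Markov decision model with a denumerable state space, compact action sets, continuous one-step data and costs unbounded in both directions. The mean sojourn times are bounded away from zero, and the sojourn times in each state are uniformly integrable. The only recurrence hypothesis is that the expected time and absolute cost until a return to some finite set are bounded over the policies. With no hypothesis on the chain structure, we determine the minimal expected lower limit of the cost per unit time. We give a necessary and sufficient condition, in the form of a series test, for stationary policies to come arbitrarily close to this minimum. For weakly communicating models we also obtain the optimality equation and, under a one-sided uniform integrability condition, a strongly average cost optimal stationary policy. This contains the main theorems of Federgruen, Hordijk and Tijms (1979).

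*Keywords:* semi-Markov decision processes, unbounded costs, multichain models, sample path optimality, optimality equation.

## 1. Introduction

A system with a denumerable state space $I$ is inspected at decision epochs $n=0,1,\dots$. At epoch $n$ its state $X_n$ is observed and an action $a_n\in A(X_n)$ is chosen. If $X_n=i$ and $a_n=a$, a cost $c(i,a)$ of either sign is paid. The sojourn time $\tau_n$ and the next state are then drawn from a joint law depending only on $(i,a)$. We write $p_{ij}(a)$ for the transition probabilities and $\tau(i,a)$ for the mean sojourn time.

**Assumption 1.** For every $i\in I$:

(a) $A(i)$ is a compact metric space;

(b) $c(i,\cdot)$, $\tau(i,\cdot)$ and each $p_{ij}(\cdot)$ are finite and continuous;

(c) $\tau(i,\cdot)\ge\varepsilon$, where $\varepsilon>0$ does not depend on $i$;

(d) the sojourn time laws belonging to the actions in $A(i)$ are uniformly integrable.

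Parts (a)–(c) are Assumption 1 of Federgruen, Hordijk and Tijms [10]. Part (d) is automatic for finite action sets and for deterministic sojourn times.

A policy $\pi$ may randomise and may use the whole history, including past sojourn times. A stationary policy is an element $f$ of $F=\prod_iA(i)$, and its transition matrix is $P(f)$. Put
$$V_n=\sum_{k<n}c(X_k,a_k),\qquad T_n=\sum_{k<n}\tau_k,\qquad R_n=\frac{V_n}{T_n},\qquad \phi_n(i,\pi)=\frac{E_i^\pi V_n}{E_i^\pi T_n}.$$
As in [10], $\pi^*$ is *strongly average cost optimal* if $\limsup\phi_n(i,\pi^*)\le\liminf\phi_n(i,\pi)$ for all $i$ and $\pi$. For the pathwise counterpart, let
$$J^*(i)=\inf_\pi E_i^\pi\{\liminf_n R_n\}.\tag{1}$$
We call $\pi^*$ *pathwise strongly $\eta$-optimal at $i$* if $E_i^{\pi^*}\{\limsup R_n\}\le J^*(i)+\eta$. Lemma 1 shows that these expectations exist.

The main results of [10], Theorems 4 and 5, give a solution of the optimality equation and a strongly average cost optimal stationary policy. They rest on a condition of return to a finite set $K$ and on three further hypotheses. These are that every $P(f)$ is unichain, and that a Liapunov function satisfies a continuity condition and a vanishing condition (Assumptions 2(b), 3 and 4 of [10]).

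Federgruen, Schweitzer and Tijms [11] extended the optimality equation to communicating models. Deppe [9] and Dekker and Hordijk [8] admit several ergodic sets, under additional continuity hypotheses on the long-run behaviour of the stationary policies. Without such hypotheses an optimal policy may fail to exist even for finite $I$ [2], although nearly optimal stationary policies then exist [7, 12].

The closest pathwise results concern discrete time and return to a single state. Cavazos-Cadena and Fernández-Gaucherand [4] proved a form of sample path optimality under the Liapunov condition. Cavazos-Cadena, Montes-de-Oca and Sladký showed that this condition does not give the strong form [5]. They also showed that it does if the squared Liapunov function has a finite average under every policy [6]. See also Borkar [3].

We keep the condition of return to $K$ and discard the other three hypotheses. Under this condition and Assumption 1 we prove the following.

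* The set $K$ splits into classes. Each class $C$ in which the process can remain has a best equilibrium cost rate $g_C$ and a critical level $\lambda_C$, defined by a series test. Almost surely, $\liminf R_n\ge\min(g_C,\lambda_C)$ on the paths that settle in $C$. This bound is sharp and determines $J^*$ (Theorem 3).
* Pathwise strongly $\eta$-optimal policies exist for all states and all $\eta>0$ if and only if finitely many inequalities for the levels $\lambda_C$ hold. They can then be taken stationary (Theorem 5).
* In weakly communicating models the conclusions of [10] hold under a one-sided integrability condition, the minimum in the optimality equation being attained on the closed communicating set (Theorem 4). This contains the main theorems of [10] and [6].

The criterion $\phi_n$ is treated only in the weakly communicating case. The results for arbitrary chain structure concern the criterion (1).

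Several ideas are borrowed. A decomposition into classes, followed by a problem of reaching them, appears in [2, 14]. Limits of empirical laws are used in [3]. When $K$ is a single state, our test asks that a supremum of tail probabilities be summable, a condition known from Zhang's strong law for sublinear expectations [15]. With several classes that condition is no longer necessary (Remark 3). The correct test needs a selection lemma for nested convex sets, whose recursion over hyperplanes follows Bansal et al. [1].

Section 2 analyses the process embedded on $K$. Section 3 determines $J^*$. Section 4 treats the optimality equation and stationary policies.

## 2. Analysis of the process embedded on a finite set

Write
$$W_n=\sum_{k<n}\big(|c(X_k,a_k)|+\tau_k\big),\qquad Z_n(\lambda)=V_n-\lambda T_n ,$$
so that $|Z_n(\lambda)|\le(1+|\lambda|)W_n$. The norm $\|\cdot\|$ is the maximum norm.

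**Assumption 2.** There are a finite set $K$ and a function $w:I\to[0,\infty)$ such that
$$|c(i,a)|+\tau(i,a)+\sum_{j\notin K}p_{ij}(a)w(j)\le w(i)\quad\text{for all } i\in I,\ a\in A(i).$$

By Theorem 3 and (29) of [10], this is equivalent to Assumption 2(a) of that paper, and one may take for $w$ the function called $u^*+y^*$ there. **Assumptions 1 and 2 are in force from now on.**

Let $N=\inf\{n\ge1:X_n\in K\}$ and $M=\max_Kw$. Iterating Assumption 2 gives
$$E_i^\pi W_N\le w(i),\qquad E_i^\pi N\le w(i)/\varepsilon\quad\text{for all } i,\pi.\tag{2}$$
Let $0\le\nu_1<\nu_2<\cdots$ be the epochs of the visits to $K$. Put $S_k=X_{\nu_k}$, and let $\mathcal G_k$ be the history up to the observation of $S_k$. The part of the path from $\nu_k$ to $\nu_{k+1}$ is the $k$th *cycle*. Given $\mathcal G_k$, the process after $\nu_k$ is again a decision process, started in $S_k$ under some policy.

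For $s,s'\in K$ write $s\Rightarrow s'$ if $\sup_\pi P_s^\pi\{X_n=s'\text{ for some }n\ge0\}=1$. This relation is reflexive and transitive. The *classes* are the equivalence classes of the relation "$s\Rightarrow s'$ and $s'\Rightarrow s$".

A pair $(\mu,\pi)$, with $\mu$ a distribution on $K$, is *balanced* if $X_N$ has law $\mu$ under $P_\mu^\pi$. A class $C$ is *persistent* if $\mu(C)=1$ for some balanced pair. For such a class define
$$g_C=\inf\Big\{\frac{E_\mu^\pi V_N}{E_\mu^\pi T_N}:(\mu,\pi)\text{ balanced},\ \mu(C)=1\Big\}.\tag{3}$$
By (2), $|g_C|\le M/\varepsilon$.

Suppose that $\pi$ is restarted at every visit to $K$, as a stationary policy automatically is. Then $(S_k)$ is a finite Markov chain, and the cycles from a given state are independent and identically distributed. Call a balanced pair *irreducible* if $\mu$ is carried by one recurrent class of this chain. Every balanced pair is a mixture of irreducible ones, so these suffice in (3). The ordinary strong law gives the following fact.

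**(R)** Under a restarted policy, $R_n$ converges almost surely to the ratio in (3) for the irreducible pair whose support $(S_k)$ enters.

**Lemma 1.** *For any initial state and policy, the following hold almost surely.*

(a) *Some class $C_\infty$ contains $S_k$ for all large $k$.*

(b) *$\liminf W_{\nu_k}/k\le M$ and $\liminf T_{\nu_k}/k\ge\varepsilon/2$. Hence $\liminf R_n\le M_1$ and $\limsup R_n\ge-M_1$, where $M_1=2M/\varepsilon$.*

**Proof.** (a) Suppose that $s\Rightarrow s'$ fails. Whenever $S_k=s$, the conditional probability given $\mathcal G_k$ of infinitely many visits to $s'$ is at most a constant $\rho<1$. By Lévy's zero-one law, $s$ and $s'$ are almost surely not both visited infinitely often.

(b) Fatou's lemma and (2) give $E\{\liminf_k W_{\nu_k}/k\mid\mathcal G_m\}\le M$. Letting $m\to\infty$ gives the first inequality. By Assumption 1(c),(d) there is $L$ with $E\{\tau_{\nu_k}\wedge L\mid\mathcal G_k\}\ge\varepsilon/2$ for all $k$. The strong law for bounded martingale differences gives the second. ∎

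For a finite set $C\subset I$, let $\mathcal M_C$ be the set of finite mixtures of the laws $P_i^\pi$ with $i\in C$.

**Lemma 2.** *Every sequence in $\mathcal M_C$ has a subsequence along which $(X_0,X_N,V_N,T_N)$ converges in law. There are a distribution $\mu$ on $C$ and a policy $\pi$ such that the limit has the same law of $(X_0,X_N)$, and the same means of $V_N$ and $T_N$, as $P_\mu^\pi$.*

**Proof.** Regard the laws as measures on the Polish space of sequences $(X_n,a_n,\tau_n)_{n\ge0}$. By Dini's theorem $\sum_jp_{ij}(a)$ converges uniformly on $A(i)$. By induction, the laws of each $X_n$ are therefore tight. So are those of $(X_n,a_n,\tau_n)$, and a subsequence converges weakly to some $P$.

Let $\varphi$ be a bounded continuous function of $(X_0,a_0,\dots,X_n,a_n)$ that vanishes unless $X_n=i$. The identities
$$E\{\varphi\cdot(1\{X_{n+1}=j\}-p_{ij}(a_n))\}=0,\qquad E\{\varphi\cdot(\tau_n-\tau(i,a_n))\}=0$$
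pass to the limit, the second by Assumption 1(d).

Let $\mu$ be the law of $X_0$ under $P$. Let $\pi$ consist of the conditional laws of the actions, given the current state and the earlier states and actions. By the first identity, states and actions have the same joint law under $P$ and $P_\mu^\pi$. By the second, $T_N$ has the same mean. Finally, $(X_0,X_N,V_N,T_N)$ is continuous on the open set $\{N<\infty\}$, which has $P$-measure one by (2). ∎

**Lemma 3.** *For any initial state and policy, $C_\infty$ is almost surely persistent. Let $C$ be persistent, $\lambda<g_C$, $L>0$ and $Y_k=Z_{\nu_{k+1}}(\lambda)-Z_{\nu_k}(\lambda)$. Then almost surely on $\{C_\infty=C\}$,*
$$\liminf_m\frac1m\sum_{k\le m}\max(Y_k,-L)\ge\varepsilon(g_C-\lambda).$$

**Proof.** For any class $C$ and $P\in\mathcal M_C$ put $\beta(P)=\sum_{j\in K}|P\{X_N=j\}-P\{X_0=j\}|$. On $\{C_\infty=C\}$, let $P^{(m)}\in\mathcal M_C$ be the average of the conditional laws of the process after $\nu_k$ given $\mathcal G_k$, taken over those $k\le m$ with $S_k\in C$. The martingale strong law, applied to $1\{S_{k+1}=j\}$, gives $\beta(P^{(m)})\to0$. By Lemma 2, $C$ is persistent.

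Fix $\delta<\varepsilon(g_C-\lambda)$. We claim that there is an integer $l\ge1$ with
$$E_P\{\max(Z_N(\lambda),-L)\wedge l\}+l\,\beta(P)\ge\delta\quad\text{for all }P\in\mathcal M_C.\tag{4}$$
Otherwise choose for every $l$ a law $P_l$ violating (4). Then $\beta(P_l)\to0$, so Lemma 2 gives a balanced pair on $C$. For each fixed $l'$, the mean of $\max(Z_N(\lambda),-L)\wedge l'$ under the limit law is at most $\delta$. Hence $E_\mu^\pi Z_N(\lambda)\le\delta$. This contradicts (3), which gives $E_\mu^\pi Z_N(\lambda)\ge\varepsilon(g_C-\lambda)$.

Now apply (4) to $P^{(m)}$, and the martingale strong law to the bounded variables $\max(Y_k,-L)\wedge l$. ∎

It remains to control the large gains that Lemma 3 cuts off. Define
$$D(\lambda)=\max_{0\le n\le N}(\lambda T_n-V_n).$$
This is the largest amount by which the cost falls behind the rate $\lambda$ before the return to $K$. It is nonnegative and nondecreasing in $\lambda$. For a class $C$, a number $b>0$ and $t=1,2,\dots$, put
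$$H_b(t)=\min_{h:K\to[0,b]}\ \sup_{s\in K,\ \pi}\Big[1_C(s)P_s^\pi\{D(\lambda)>t\}+E_s^\pi h(X_N)-h(s)\Big].\tag{5}$$
The minimum exists because the supremum is Lipschitz in $h$. Taking $s$ to minimise $h$ shows that $H_b(t)\ge0$. Also, $H_b(t)$ is nonincreasing in $t$ and nondecreasing in $\lambda$.

We say that $(C,\lambda)$ *passes the test* if
$$\sum_{t=1}^\infty H_b(t)<\infty\quad\text{for some }b<\infty .\tag{6}$$
Let $\lambda_C\in[-\infty,\infty]$ be the supremum of the $\lambda$ for which $(C,\lambda)$ passes.

The minimisers in (5) may oscillate with $t$. The next lemma allows us to replace them by a sequence of bounded variation.

**Lemma 4.** *Let $Q_1\supset Q_2\supset\cdots$ be nonempty compact convex subsets of $\mathbb R^d$. There are points $x_t\in Q_t$ with $\sum_t\|x_{t+1}-x_t\|<\infty$ such that*
$$\max_{Q_t}\varphi\le3^d\varphi(x_t)\quad\text{for every affine }\varphi\text{ that is nonnegative on }Q_t.\tag{7}$$

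**Proof.** Let $\omega(Q)$ be the sum of the lengths of the coordinate projections of $Q$. We show by induction on $d$, for finite or infinite sequences, that the variation can be kept at most $\kappa_d\,\omega(Q_1)$ for a constant $\kappa_d$. The case $d=0$ is trivial.

Divide the indices into phases. Suppose a phase starts at $u$. Let $[\alpha,\alpha+\ell]$ be a longest coordinate projection of $Q_u$, say the $j$th. If $\ell=0$, all remaining sets equal one point, and we choose that point. Otherwise the phase lasts as long as the $j$th projection of $Q_t$ contains $[\alpha+\ell/4,\alpha+3\ell/4]$. During the phase, choose $x_t$ by applying the induction hypothesis to the slices
$$Q_t'=\{h\in Q_t:h_j=\alpha+\ell/2\}.$$

To check (7), let $h\in Q_t$, and suppose by symmetry that $h_j\ge\alpha+\ell/2$. Take $h'\in Q_t$ with $h'_j=\alpha+\ell/4$. Then $qh+(1-q)h'\in Q_t'$ for some $q\in[1/3,1]$. Since $\varphi(h')\ge0$,
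$$\varphi(h)\le3\max_{Q'_t}\varphi\le3^d\varphi(x_t).$$

The variation during the phase, including the step to the next phase, is at most $(d\kappa_{d-1}+1)\ell$. Each completed phase reduces $\omega$ by at least $\ell/4$. The numbers $\ell$ therefore sum to at most $5\omega(Q_1)$, and $\kappa_d=5(d\kappa_{d-1}+1)$ suffices. ∎

**Theorem 1.** *Suppose that $(C,\lambda)$ passes the test, and put*
$$D_k=1_C(S_k)\max_{\nu_k\le n\le\nu_{k+1}}\big(Z_{\nu_k}(\lambda)-Z_n(\lambda)\big).\tag{8}$$
*Then for any initial state and policy, almost surely, $D_k/k\to0$ and*
$$\lim_{L\to\infty}\limsup_{m\to\infty}\frac1m\sum_{k\le m}(D_k-L)^+=0.\tag{9}$$

**Proof.** Take $b$ as in (6). Let $Q_t$ be the set of $h\in[0,b]^K$ such that
$$H_b(t)+h(s)-E_s^\pi h(X_N)\ge0\quad\text{for all }s\in K\text{ and all }\pi.$$
These sets are compact, convex and decreasing, and $Q_t$ contains the minimisers in (5). Apply (7) to the displayed affine functions and multiply through by $3^{|K|}$. We obtain summable numbers $\theta_t\ge0$ and functions $x_t:K\to[0,b']$, where $b'=3^{|K|}b$, with $\sum_t\|x_{t+1}-x_t\|<\infty$ and
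$$1_C(s)P_s^\pi\{D(\lambda)>t\}\le\theta_t+x_t(s)-E_s^\pi x_t(X_N)\quad\text{for all }s,\pi,t.\tag{10}$$

Put $\Delta_{t,k}=x_t(S_{k+1})-x_t(S_k)$ and $u_t=b'-x_t$. By (10), $E\{\Delta_{t,k}\mid\mathcal G_k\}\le\theta_t$. Moreover,
$$\Delta_{t,k}^2=u_t(S_{k+1})^2-u_t(S_k)^2+2u_t(S_k)\Delta_{t,k}.$$
With $r_{t,k}=1\{D_k>t\}+\Delta_{t,k}^2$ and $z_t=x_t-u_t^2$, it follows that
$$E\{r_{t,k}\mid\mathcal G_k\}\le(1+2b')\theta_t+z_t(S_k)-E\{z_t(S_{k+1})\mid\mathcal G_k\}.$$
The sequence $(z_t)$ is bounded and has bounded variation. For $0<y\le1$, the nondecreasing sequence $t=\lceil yk\rceil$ takes each value at most $2/y$ times. Summation by parts therefore gives a constant $B_1$, independent of $y$, with
$$E\sum_k r_{\lceil yk\rceil,k}\le B_1/y.\tag{11}$$
In particular $D_k\le\lceil yk\rceil$ for all large $k$, almost surely. Hence $D_k/k\to0$.

Fix an integer $L\ge1$. For $k\ge L$ put
$$\zeta_k=\sum_{t=L}^k\big(1\{D_k>t\}+\Delta_{t,k}\big).$$
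By (10), $E\{\zeta_k\mid\mathcal G_k\}\le\sum_{t\ge L}\theta_t$. The Cauchy–Schwarz inequality with weight $y^{1/2}$ gives
$$\Big(\frac{\zeta_k}{k}\Big)^2\le\Big(\int_0^1\sqrt{2r_{\lceil yk\rceil,k}}\,dy\Big)^2\le4\int_0^1y^{1/2}\,r_{\lceil yk\rceil,k}\,dy .$$
Thus $\sum_kE\zeta_k^2/k^2\le8B_1$ by (11). The martingale strong law now yields
$$\limsup_m\frac1m\sum_{k=L}^m\zeta_k\le\sum_{t\ge L}\theta_t\quad\text{almost surely.}\tag{12}$$

The terms $\Delta_{t,k}$ contribute $\sum_{t=L}^m\big(x_t(S_{m+1})-x_t(S_t)\big)$ to the sum in (12). The functions $x_t$ converge to some $x$. By (10), $x(S_k)$ is a bounded supermartingale, so it converges almost surely. This contribution is therefore $o(m)$.

Finally, $(D_k-L)^+\le\sum_{t=L}^k1\{D_k>t\}$ whenever $D_k\le k$. Hence (12) implies (9). ∎

**Theorem 2.** *Suppose that $(C,\lambda)$ fails the test. Then there is $s^*\in C$ with the following property. For all $x\ge0$ and $\eta>0$ there is a policy under which, starting in $s^*$, with probability at least $1-\eta$ we have $Z_n(\lambda)<-x$ for some $n$ and $X_{n'}\in C$ for some $n'\ge n$.*

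**Proof.** Start in $s\in K$ with an integer $x\ge1$, and define levels
$$\ell_1=x,\qquad\ell_{k+1}=\ell_k+1+\big\lfloor(1+|\lambda|)(W_{\nu_{k+1}}-W_{\nu_k})\big\rfloor .$$
Call cycle $k$ a *success* if $D_k>\ell_k$, with $D_k$ as in (8). A successful cycle starts in $C$. Since $\ell_k\ge x+Z_{\nu_k}(\lambda)$, it contains an epoch with $Z_n(\lambda)<-x$.

Let $u(s,x)$ be the supremum over policies of the probability of at least two successes. Let $U(s,x)$ be the supremum of the expected number of successes. Both are nonincreasing in $x$. It suffices to find $s^*\in C$ with $u(s^*,x)=1$ for all $x$.

Suppose there is none. Then there are $x_0$ and $\rho<1$ with $u(s,x)\le\rho$ for all $s\in C$ and $x\ge x_0$. The same bound holds for all $s\in K$, because no success precedes the first visit to $C$. The probability of at least $2j$ successes is then at most $\rho^j$. Hence $U(s,x)\le b:=2/(1-\rho)$ for $x\ge x_0$.

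Following any policy for one cycle and then a nearly optimal one shows that
$$1_C(s)P_s^\pi\{D(\lambda)>x\}+E_s^\pi U(X_N,\ell_2)\le U(s,x).$$
Put $\bar U(x)=\sum_{s\in K}U(s,x)$ and $M_2=1+(1+|\lambda|)M$. Take $h=U(\cdot,x)$ in (5). Since $E_s^\pi(\ell_2-x)\le M_2$, we get for $x\ge x_0$
$$H_b(x)\le\sup_{s,\pi}E_s^\pi\{\bar U(x)-\bar U(\ell_2)\}\le M_2\sup_{y>x}\frac{\bar U(x)-\bar U(y)}{y-x},$$
where $y$ runs over integers. We can therefore choose integers $x_0<x_1<\cdots$ with
$$H_b(x_j)(x_{j+1}-x_j)\le2M_2\big(\bar U(x_j)-\bar U(x_{j+1})\big).$$
As $H_b$ is nonincreasing, $\sum_{t\ge x_0}H_b(t)\le2M_2\bar U(x_0)$. Thus $(C,\lambda)$ passes the test, a contradiction. ∎

## 3. The minimal pathwise average cost

For a persistent class $C$ put $\gamma_C=\min(g_C,\lambda_C)$.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold.*

(a) *For any initial state and policy, $\liminf R_n\ge\gamma_{C_\infty}$ almost surely. If $\gamma_C$ is finite, then almost surely on $\{C_\infty=C\}$,*
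$$\limsup R_n\ge\gamma_C+\frac\varepsilon M(g_C-\gamma_C).\tag{13}$$

(b) *Let $C$ be persistent, $s\in C$, $\lambda>\gamma_C$ and $\eta>0$. Then some policy has $P_s^\pi\{\liminf R_n\le\lambda\}\ge1-\eta$. In particular $J^*(s)\le\gamma_C$.*

(c) *For every $i\in I$,*
$$J^*(i)=\inf_\pi E_i^\pi\min(g_{C_\infty},\lambda_{C_\infty}).\tag{14}$$

**Proof.** (a) Let $\lambda<\gamma_C$. When $S_k\in C$ we have $Y_k\ge\max(Y_k,-L)-(D_k-L)^+$. Lemma 3 and Theorem 1 therefore give, almost surely on $\{C_\infty=C\}$,
$$\liminf_kZ_{\nu_k}(\lambda)/k\ge\varepsilon(g_C-\lambda)>0.\tag{15}$$
Since $D_k=o(k)$, it follows that $Z_n(\lambda)\to\infty$. Hence $R_n>\lambda$ for large $n$.

By Lemma 1, $\liminf T_{\nu_k}/k\le M$. So (15) also gives $\limsup R_n\ge\lambda+\varepsilon(g_C-\lambda)/M$. Let $\lambda$ increase to $\gamma_C$ along a sequence.

(b) If $\lambda>g_C$, choose an irreducible balanced pair on $C$ with ratio below $\lambda$. Reach its support with probability at least $1-\eta$, and apply (R).

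If $\lambda>\lambda_C$, proceed in stages, each starting in $C$. In stage $r$, first steer to the state $s^*$ of Theorem 2. Then use the policy of that theorem, with $x$ the positive part of the current value of $Z_n(\lambda)$. The stage ends when $Z_n(\lambda)$ has subsequently been negative and the process is back in $C$. We can arrange that stage $r$ fails to end with conditional probability at most $\eta2^{-r}$. If all stages end, then $R_n<\lambda$ infinitely often.

The bound on $J^*(s)$ follows because $\liminf R_n\le M_1$ on the exceptional event.

(c) Part (a) gives "$\ge$". For the converse, follow a given policy up to $\nu_k$. If the class $C$ of $S_k$ is persistent, switch to a policy from (b) for a level $\lambda(C)>\gamma_C$. Under the given policy, $P\{S_k\in C_\infty\}\to1$. Letting $k\to\infty$ and $\eta\to0$, and using $\liminf R_n\le M_1$, we find $J^*(i)\le E_i^\pi\lambda(C_\infty)$. Now let $\lambda(C)\downarrow\gamma_C$. ∎

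## 4. The optimality equation and stationary policies

Call $j$ *accessible* from $i$ if some policy started in $i$ visits $j$ with positive probability. Let $I_0$ be the set of states accessible from every state, and put $K_0=K\cap I_0$. No action leads out of $I_0$. The model is *weakly communicating* if it satisfies the following condition.

**Condition W.** Every nonempty set that is closed under some $P(f)$ meets $I_0$.

Communicating models satisfy Condition W. So do unichain models: by (2) each $P(f)$ has a recurrent state, and this state lies in every nonempty set closed under $P(f)$, hence also in $I_0$.

**Lemma 5.** *Under Condition W there is $B<\infty$ such that, from any state of $K$:*

(a) *under every policy, the expected number of cycles before reaching $K_0$ is at most $B$;*

(b) *for each $s\in K_0$ there is a stationary policy under which the expected number of cycles before reaching $s$ is at most $B$.*

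*In particular, $K_0$ is the only persistent class.*

**Proof.** (a) Put
$$I_{n+1}=I_n\cup\Big\{i:\sum_{j\in I_n}p_{ij}(a)>0\text{ for all }a\in A(i)\Big\}.$$
If $i\notin\bigcup I_n$, the sets $\{a:p_{ij}(a)=0\text{ for all }j\in I_n\}$ are nonempty, compact and decreasing, so they have a common point. The complement of $\bigcup I_n$ is thus closed under some $P(f)$. It misses $I_0$, so it is empty.

Let $q_n(i)=\inf_\pi P_i^\pi\{X_n\in I_0\}$, which is nondecreasing in $n$. We have $q_{n+1}(i)\ge\inf_a\sum_jp_{ij}(a)q_n(j)$. By lower semicontinuity, compactness and induction, $q_n>0$ on $I_n$. Hence $\min_Kq_m>0$ for some $m$, which gives (a).

(b) In each state other than $s$, choose the first action of a shortest path of positive probability to $s$. Under this policy the finite chain $(S_k)$ can reach $s$ from every state. ∎

Under Condition W we write $g=g_{K_0}$ and $\lambda^*=\lambda_{K_0}$. Part (a) of the next theorem is close to the existence result of [11].

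**Theorem 4.** *Suppose that Assumptions 1 and 2 and Condition W hold.*

(a) *There is a finite function $v$ with*
$$v(i)=\inf_\pi E_i^\pi\{Z_N(g)+v(X_N)\},\qquad i\in I.\tag{16}$$
*Every such function satisfies $\sup_i|v(i)|/w(i)<\infty$ and*
$$v(i)=\inf_{a\in A(i)}\Big\{c(i,a)-g\tau(i,a)+\sum_jp_{ij}(a)v(j)\Big\},\qquad i\in I.\tag{17}$$

(b) *Suppose in addition that*
$$\lim_{t\to\infty}\sup_\pi E_s^\pi(D(g)-t)^+=0\quad\text{for all }s\in K_0,\tag{18}$$
*and let $v$ satisfy (16). Then the infimum in (17) is attained for every $i\in I_0$. If $f(i)$ attains it for all $i\in I_0$, then for every $i\in I$ we have $R_n\to g$ almost surely under $P_i^f$, and*
$$\lim_n\phi_n(i,f)=g=\lim_n\inf_\pi\phi_n(i,\pi).$$
*In particular $f$ is strongly average cost optimal.*

(c) *We have $\lambda^*\ge g$ if and only if*
$$\sum_t\sup_\pi P_s^\pi\{D(\lambda)>t\}<\infty\quad\text{for all }s\in K_0,\ \lambda<g.\tag{19}$$
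*Condition (19) implies (18), and $f$ is then pathwise strongly $0$-optimal at every state.*

**Proof.** (a) For $h\in\mathbb R^K$ let $\Phi h(i)=\inf_\pi E_i^\pi\{Z_N(g)+h(X_N)\}$. As a map on $\mathbb R^K$, $\Phi$ is monotone and commutes with the addition of constants. We use the vanishing discount argument.

For $0<\alpha<1$ there is a fixed point $h_\alpha=\Phi(\alpha h_\alpha)$. It satisfies $(1-\alpha)\|h_\alpha\|\le M_3:=(1+|g|)M$. Hence $|h_\alpha(s)-\inf_\pi E_s^\pi h_\alpha(X_N)|\le2M_3$ on $K$. Lemma 5 now gives
$$-(2M_3+1)B\le h_\alpha(s)-\min_{K_0}h_\alpha\le2M_3B,\qquad s\in K.$$
Letting $\alpha\uparrow1$ along a subsequence, we obtain $h\in\mathbb R^K$ and a constant $\rho$ with $\Phi h=h+\rho$ on $K$.

Every balanced pair has $E_\mu^\pi Z_N(g)\ge\rho$. A policy attaining $\Phi h$ to within $\eta$, with a stationary distribution of its embedded chain, is a balanced pair with $E_\mu^\pi Z_N(g)\le\rho+\eta$. So $\rho$ is the infimum of $E_\mu^\pi Z_N(g)$ over balanced pairs, which is $0$ by (2) and (3). Thus $v=\Phi h$, defined on all of $I$, satisfies (16).

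The growth bound follows from (2) and $w\ge\varepsilon$. Conditioning on the first transition gives (17).

(b) Write $Z_n=Z_n(g)$, $D=D(g)$, $b=\max_K|v|$ and $Y=Z_N+v(X_N)$. Note that $Y\ge-D-b$.

*Step 1: the limit in (18) is zero from every $i\in I_0$.* Let $i\in I_0\setminus K$. Some path of positive probability leads from a state $s\in K_0$ to $i$ without revisiting $K$. Use its actions, and on arrival continue with an arbitrary policy $\pi$. There are constants $q>0$ and $b_1$ such that, with probability $q$, the path is followed and $Z_n\le b_1$ on arrival. Hence
$$q\,E_i^\pi(D-t-b_1)^+\le\sup_{\pi'}E_s^{\pi'}(D-t)^+ .$$

*Step 2: the infima are attained.* Fix $i\in I_0$. For each integer $l\ge1$, choose a policy minimising $E_i^\pi(Y\wedge l)$ to within $1/l$. By Lemma 2, along a subsequence $Y$ converges in law to a variable $Y_\infty$ with $EY_\infty=E_i^{\pi_i}Y$ for some policy $\pi_i$. By Step 1, the means of $Y\wedge L$ converge for each fixed $L$. Therefore
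$$v(i)\ge\lim_{l\to\infty}\inf_\pi E_i^\pi(Y\wedge l)\ge E_i^{\pi_i}Y\ge v(i).\tag{20}$$
So $\pi_i$ attains the infimum in (16). Almost every first action of $\pi_i$ then attains the infimum in (17).

*Step 3: the policy $f$.* For $i\in I_0$, iteration of (17) gives $v(i)=E_i^f\{Z_{N\wedge n}+v(X_{N\wedge n})\}$. Let $\pi$ follow $f$ for $n$ steps and then use $\pi_{X_n}$. Then
$$v(i)=E_i^\pi Y\ge E_i^f\{Y;N\le n\}-E_i^\pi\{D+b;N>n\}.$$
The last term tends to $0$ as $n\to\infty$, by (2) and Step 1. Hence $E_i^fY=v(i)$.

Every balanced pair $(\mu,f)$ therefore has ratio $g$. By (R), $R_n\to g$ almost surely from every initial state, and so $Z_n/n\to0$. The variables $|Z_n|/n\le(1+|g|)W_{\nu_{n+1}}/n$ are uniformly integrable, since the cycles have only finitely many conditional laws. Hence $\phi_n(i,f)\to g$.

*Step 4: other policies.* For this step, number the cycles from the first visit to $K_0$. By Lemma 5, $E_i^\pi W_{\nu_1}\le w(i)+MB$. Let $Y^{(k)}$ and $D_k$ be the values of $Y$ and $D$ in cycle $k$.

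Given $\eta>0$, use (20) to choose $L>0$ with $E\{Y^{(k)}\wedge L\mid\mathcal G_k\}\ge v(S_k)-\eta$ under every policy. Summing over the cycles begun before epoch $n$ gives
$$Z_n\ge\sum_{k\le n}\big(Y^{(k)}\wedge L-v(S_k)\big)1\{\nu_k<n\}-\max_{k\le n}D_k-(1+|g|)W_{\nu_1}-L-b .$$
The event $\{\nu_k<n\}$ belongs to $\mathcal G_k$, so the sum has mean at least $-\eta n$. By (18), $E_i^\pi\max_{k\le n}D_k=o(n)$ uniformly in $\pi$. Since $E_i^\pi T_n\ge\varepsilon n$, we conclude that $\liminf_n\inf_\pi\phi_n(i,\pi)\ge g$.

(c) Taking $h=0$ in (5) shows that (19) implies $\lambda^*\ge g$.

Conversely, let $h$ be a minimiser in (5). Then $E_{s'}^\pi h(X_N)-h(s')\le H_b(t)$ for all $s'\in K$ and all $\pi$. By Lemma 5(b), $h(s)\le h(s')+BH_b(t)$ for $s\in K_0$ and $s'\in K$. Inserting this in (5) gives $P_s^\pi\{D(\lambda)>t\}\le(1+B)H_b(t)$. So $\lambda^*\ge g$ implies (19).

For $\lambda<g$ and $s\in K_0$,
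$$E_s^\pi(D(g)-t)^+\le E_s^\pi(D(\lambda)-t)^++(g-\lambda)M .$$
Thus (19) implies (18). The last assertion follows from (b) and Theorem 3(a). ∎

**Remark 1.** Theorem 4 contains Theorems 4 and 5 of [10]. Replace the sojourn times by their means. This leaves $\phi_n$ unchanged for the policies of [10] and makes Assumption 1(d) automatic. Take $w=u^*+y^*$.

Assumption 3 of [10] says that $\sum_jp_{ij}(a)w(j)$ is continuous in $a$. By Dini's theorem this series converges uniformly. Hence the infimum in (17) is attained in every state, which gives Theorem 4 of [10].

Uniform convergence also shows that the map $h\mapsto\sup_a\sum_{j\notin K}p_{ij}(a)h(j)$ preserves the property $w\ge h_m\downarrow0$. Applying it $n$ times to $h_m=w1\{w>m\}$ shows that $w(X_n)1\{N>n\}$ is uniformly integrable over the policies, for each $n$ and each initial state.

When Assumption 4 of [10] is added, the proof of Lemma 5 there gives $\sup_\pi E_i^\pi\{w(X_n);N>n\}\to0$. It follows that $W_N$ is uniformly integrable, so (18) holds. It also follows, by iteration, that every solution $(g',v)$ of the optimality equation with $|v|/w$ bounded satisfies (16) with $g'$ in place of $g$. The argument with balanced pairs in (a) then forces $g'=g$. Thus (b) gives Theorem 5 of [10].

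**Remark 2.** In [6], time is discrete, $K=\{s\}$, and the expected average of $w^2$ is finite under every policy. This forces $\sup_\pi E_s^\pi\sum_{n<N}w(X_n)^2<\infty$. Otherwise some mixture of policies would make this mean infinite, and restarting that mixture would give an infinite average. Since $E_s^\pi W_N^2\le2E_s^\pi\sum_{n<N}w(X_n)^2$, the terms in (19) are $O(t^{-2})$. So Theorem 4(c) applies.

We now drop Condition W.

**Lemma 6.** *If $C$ is persistent and $\lambda_C\ge g_C$, there is $f_C\in F$ with a recurrent class $I_C$ such that $\emptyset\ne I_C\cap K\subset C$ and $R_n\to g_C$ almost surely from every state of $I_C$.*

**Proof.** Since $C$ is finite, there is $s\in C$ such that the irreducible pairs with $\mu(s)>0$ suffice in (3). Let $I'$ be the set of states visited with positive probability when one of these pairs is run with restarts. For $i\in I'$ define the compact set
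$$A'(i)=\{a\in A(i):p_{ij}(a)=0\text{ for all }j\notin I'\}.$$

Almost surely, these restarted policies use only such actions and visit $s$ infinitely often. Hence each $A'(i)$ is nonempty, and all states of the restricted model $(I',A')$ are accessible from one another. This model satisfies Assumptions 1 and 2, with the finite set $K\cap I'$, and Condition W.

By Lemma 5(b), $K\cap I'\subset C$. The balanced pairs of the restricted model are thus balanced pairs on $C$, and they include the pairs chosen above. Its constant $g$ therefore equals $g_C$. Restricting $h$ in (5) shows that its critical level is at least $\lambda_C$. Apply Theorem 4(b),(c), and take a recurrent class of the resulting policy. ∎

Define
$$G(i)=\inf_\pi E_i^\pi g_{C_\infty},\qquad i\in I.$$
We have $G(i)\le\sum_jp_{ij}(a)G(j)$ for every action $a$. So $G(X_n)$ is a bounded submartingale under every policy. It follows that $G$ has a constant value $G_C$ on each class, and that
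$$E_i^\pi G_{C_\infty}\ge G(i).\tag{21}$$
For persistent $C$ we have $G_C\le g_C$, since the process can be kept in $C$ with probability arbitrarily close to one.

We use the following theorem of Ornstein [13]. Consider a decision problem with a denumerable state space, nonnegative rewards and bounded optimal expected total reward. For every $\eta>0$, some nonrandomised stationary policy is within $\eta$ of the optimum in all states simultaneously.

**Theorem 5.** *Suppose that Assumptions 1 and 2 hold. The following are equivalent.*

(a) *For every $i$ and $\eta>0$, some policy is pathwise strongly $\eta$-optimal at $i$.*

(b) *For every $\eta>0$, some stationary policy is pathwise strongly $\eta$-optimal at all states.*

(c) *$\lambda_C\ge G_C$ for every persistent class $C$.*

*When these conditions hold, $J^*=G$.*

**Proof.** Clearly (b) implies (a).

Assume (a). By Lemma 1, $J^*\ge-M_1$. By Theorem 3(b), every $\gamma_C$ is then finite. Let $\pi$ be pathwise strongly $\eta$-optimal at $i$. By (13) and (14),
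$$E_i^\pi\gamma_{C_\infty}+\frac\varepsilon M E_i^\pi(g_{C_\infty}-\gamma_{C_\infty})\le J^*(i)+\eta\le E_i^\pi\gamma_{C_\infty}+\eta .$$
Hence $G(i)\le E_i^\pi g_{C_\infty}\le J^*(i)+\eta+M\eta/\varepsilon$. Thus $G\le J^*$. For $s$ in a persistent class $C$ we obtain $G_C\le J^*(s)\le\lambda_C$, which is (c).

Assume (c). Then $G_C\le\gamma_C\le g_C$, so (14) and (21) give $J^*=G$.

Call a persistent class *terminal* if $g_C=G_C$. Lemma 6 applies to every terminal class. The states of $I_C$ reach one another with probability one under $f_C$. Hence the sets $I_C$ are disjoint, and $G=g_C$ on $I_C$.

Let $\sigma\ge0$ be the first entrance time of the union of these sets. Consider the problem that stops at $\sigma$ with reward $M_1-G(X_\sigma)\ge0$, and pays nothing if $\sigma=\infty$. We claim that its value at $i$ is at least $M_1-G(i)$.

Take a sequence of policies with $E_i^\pi g_{C_\infty}\to G(i)$. By (21), $E_i^\pi(g_{C_\infty}-G_{C_\infty})\to0$. There are finitely many classes, so the probability that $C_\infty$ is terminal tends to one. Follow each policy until a sufficiently late visit to $K$. If the class $C$ reached is terminal, steer to $I_C$ with probability close to one, and let $\sigma'$ be the arrival time. Put $\sigma'=\infty$ in all other cases. This gives a sequence of policies along which
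$$P\{\sigma'<\infty\}\to1,\qquad E\{G(X_{\sigma'});\sigma'<\infty\}\to G(i).$$
Since $\sigma\le\sigma'$, we have $P\{\sigma<\infty\}\to1$. Optional sampling for the bounded submartingale $G(X_n)$ gives $\limsup E\{G(X_\sigma);\sigma<\infty\}\le G(i)$. This proves the claim.

By Ornstein's theorem, some stationary $f$ earns at least $M_1-G(i)-\eta$ from every $i$. Redefine $f$ to equal $f_C$ on each $I_C$, which does not affect the stopped problem. By (R), $R_n$ converges almost surely under $f$. The limit equals $G(X_\sigma)$ if $\sigma<\infty$, and is at most $M_1$ otherwise. Thus $E_i^f\lim R_n\le G(i)+\eta=J^*(i)+\eta$, which is (b). ∎

**Remark 3.** The following example shows that neither the function $h$ in (5) nor the bound on it can be omitted. All sojourn times equal $1$, and $K=\{0,1,\partial\}$. Fix $p>0$ and $r>0$.

* State $\partial$ is absorbing, with cost $1$.
* In state $1$ the cost is $0$ and the actions are $a\in[0,\tfrac12]$. The process moves to $0$ with probability $a$, moves to $\partial$ with probability $\exp(-a^{-1/r})$ (read as $0$ for $a=0$), and otherwise stays.
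* In state $0$ the cost is $0$ and the actions are $0$ and $1/m$, $m\ge3$. With probability $1/(m\log^pm)$, action $1/m$ leads into its own deterministic corridor. This has $m$ states of cost $-1$, then $m$ states of cost $+1$, and ends in state $1$. In all other cases the next state is $1$.

Every hypothesis of [10] holds except the unichain one. The classes are $\{\partial\}$ and $C=\{0,1\}$, with $g_C=G_C=0$. For $\lambda\le-1$ we have $D(\lambda)=0$.

For $-1<\lambda<0$, the quantity $\psi(t)=\sup_\pi P_0^\pi\{D(\lambda)>t\}$ has exact order $1/(t\log^pt)$. The choice $h(\partial)=0$, $h(1)=1$, $h(0)=1+\psi(t)$ gives
$$H_2(t)\le\sup_a\big[a\psi(t)-\exp(-a^{-1/r})\big]\le\psi(t)\big(\log(1/\psi(t))\big)^{-r}.$$
For a lower bound, take any $h:K\to[0,b]$ and a large $t$. If $h(0)-h(1)\le\psi(t)/2$, state $0$ contributes at least $\psi(t)/2$ in (5). Otherwise the action $a=(2\log t)^{-r}$ in state $1$ contributes at least $a\psi(t)/2-bt^{-2}$.

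So the test is passed exactly when $p+r>1$. By Theorem 3,
$$J^*(1)=0\ \text{ if }p+r>1,\qquad J^*(1)=-1\ \text{ if }p+r\le1,$$
while the best stationary average cost is $0$ in both cases. With $h=0$ the series would diverge whenever $p\le1$. With no bound on $h$, the infimum in (5) would always be zero.

If instead state $0$ is made absorbing with cost $-1$, the conditions of Theorem 5 hold, but no policy attains $J^*(1)=-1$. So $\eta$ cannot be taken to be zero in that theorem.

**Remark 4.** Theorem 4 covers new cases even when $K$ is a single state. In the example, delete the states $1$ and $\partial$, and send all transitions into state $1$ to state $0$. Take $p=0$ and interchange the two halves of each corridor. Then $g=0$ and $D(0)=0$ from state $0$, so (18) and (19) hold. Assumption 3 of [10] fails, because $\sum_jp_{0j}(1/m)w(j)\to w(0)+4$, whereas action $0$ gives $w(0)$.
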